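# WORST-CASE CONDITIONING OF THE ROBUST INCOMPLETE FACTORIZATION FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayami, Yin, and Ito precondition their GMRES methods for $\min\|\boldsymbol b-A\boldsymbol x\|_2$ with $B=ZD^{-1}Z^{\rm T}A^{\rm T}$, where $Z$ and $D$ come from a robust incomplete factorization (RIF) with drop tolerance $\tau$. We ask how much worse than diagonal scaling this preconditioner can be. We analyze their version of RIF, in exact arithmetic, for matrices with $n$ linearly independent columns of unit length. If $\kappa(A^{\rm T}A)<1+\sqrt\tau$, then $\kappa(BA)$ has a bound independent of $n$. For $\tau\le0.01$ this threshold is sharp up to the constant in front of $\sqrt\tau$. For any fixed bound $K>1$ on $\kappa(A^{\rm T}A)$ and all sufficiently small $\tau$, the worst value of $\kappa(BA)$ is $\exp(\Theta(n\sqrt\tau))$, up to a polynomial factor. It becomes $\exp(\Theta(n\tau))$ if entries are dropped only once per column. On the matrices that give these lower bounds, and for suitable $\boldsymbol b$, AB-GMRES, BA-GMRES, and preconditioned CGLS started from zero retain 85% of the error for a number of steps proportional to $n$, although the residual monitored by BA-GMRES decreases geometrically.

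**Key words.** least squares problems, robust incomplete factorization, approximate inverse, drop tolerance, GMRES method, Hadamard matrix

**AMS subject classifications.** 65F08, 65F10, 65F20, 65F35

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have rank $n$, and suppose that

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2 \tag{1.1}$$

is to be solved iteratively. Hayami, Yin, and Ito [7] proposed the AB-GMRES and BA-GMRES methods, which use a matrix $B=CA^{\rm T}$. When $C$ is symmetric positive definite, the convergence factor in their bounds for both methods, and for preconditioned CGLS, is determined by

$$\kappa(BA):=\lambda_{\max}(BA)/\lambda_{\min}(BA).$$

The simplest choice of $C$ is diagonal scaling. We assume throughout that the columns of $A$ have unit length, so that diagonal scaling gives $B=A^{\rm T}$ and the condition number $\kappa_0:=\kappa(A^{\rm T}A)$. The choice recommended in [7] is $C=ZD^{-1}Z^{\rm T}\approx(A^{\rm T}A)^{-1}$, computed by the robust incomplete factorization (RIF) of Benzi and Tůma [3] with a drop tolerance $\tau$. It is exact for $\tau=0$, and it reduces the iteration counts considerably in the experiments of [7]. However, for one matrix in [7, Table 6.3], RIF gives a condition number almost twice that of diagonal scaling. This raises the question of how large the loss can be, and of which $\tau$ and $\kappa_0$ exclude it.

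Earlier theory for this family of preconditioners mainly concerns existence and entrywise accuracy. Benzi, Meyer, and Tůma [2] proved that the approximate inverse AINV exists for H-matrices. The stabilized processes of [1, 3] never break down on positive definite problems. Bollhöfer and Saad [4] gave entrywise bounds for the product of incomplete direct and inverse factors, and Kopal, Rozložník, and Tůma [9] based an adaptive dropping rule on that product. Jia and Zhang [8] derived safe tolerances for approximate inverses obtained by Frobenius norm minimization.

On the negative side, Elman [5] showed that the triangular solves of incomplete LU factorizations can be unstable. It is also known that thresholding can destroy positive definiteness [6]. The matrix $ZD^{-1}Z^{\rm T}$ needs no triangular solves and is always positive definite. We know of no earlier determination of the worst-case condition number that it produces.

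In this paper, we prove the following for the version of RIF in [7], in exact arithmetic.

- For $\tau\le0.01$, the value of $\kappa_0$ at which the worst case changes from bounded to unbounded in $n$ is $1+\Theta(\sqrt\tau)$. Thus, a smaller tolerance allows RIF to fail on better conditioned matrices.
- For a fixed bound $K>1$ on $\kappa_0$ and sufficiently small $\tau$, the worst case is $\exp(\Theta(n\sqrt\tau))$, up to a polynomial factor.
- The square root in this exponent is caused by dropping inside the inner loop. With one dropping pass per column, the exponent is $\Theta(n\tau)$.

Section 2 states the factorization. Sections 3 and 4 give the upper and lower bounds. Section 5 derives the consequences for the iterative methods, section 6 gives a safeguard, and section 7 contains our conclusions.

## 2. The RIF method.

Let $A=[\boldsymbol a_1,\dots,\boldsymbol a_n]$ have singular values $\sigma_1\ge\dots\ge\sigma_n>0$, let $M=A^{\rm T}A$, and let $0<\tau<1$. Since $\|\boldsymbol a_i\|=1$, we have $\sigma_n\le1\le\sigma_1$, and the absolute and relative tolerances of [7] coincide. All norms are 2-norms. Moduli of matrices and vectors, and inequalities between them, are entrywise.

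**Method 2.1** (RIF with immediate or delayed dropping).

1. $Z=[\boldsymbol z_1,\dots,\boldsymbol z_n]=I$
2. *for* $j=1,\dots,n$
3. $\quad$ (*Delayed rule only.*) Set to zero the entries of $\boldsymbol z_j$ of modulus less than $\tau$.
4. $\quad d_j=\|A\boldsymbol z_j\|^2$
5. $\quad$ *for* $i=j+1,\dots,n$
6. $\qquad\theta_{ij}=(\boldsymbol a_i,A\boldsymbol z_j)/d_j$
7. $\qquad$ *if* $|\theta_{ij}|>\tau$ *then* $\boldsymbol z_i=\boldsymbol z_i-\theta_{ij}\boldsymbol z_j$
8. $\qquad$ (*Immediate rule only.*) Set to zero the entries of $\boldsymbol z_i$ of modulus less than $\tau$.
9. $\quad$ *endfor*
10. *endfor*

The immediate rule gives [7, Method 5.1]. Since $\theta_{ij}$ does not depend on $\boldsymbol z_i$, the delayed rule can be carried out column by column, with one unfinished column at a time. (See [12] for left-looking implementations of RIF.)

Under either rule, $Z$ is unit upper triangular and depends on $A$ only through $M$. Let

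$$D=\operatorname{diag}(d_j),\qquad C=ZD^{-1}Z^{\rm T},\qquad B=CA^{\rm T},\qquad Q=AZD^{-1/2}.$$

Note that $BA$ is similar to $Q^{\rm T}Q$ and that $Q$ has unit columns. Hence,

$$1\le\lambda_{\max}(BA)\le n. \tag{2.1}$$

Let $U$ be the strictly upper triangular matrix of the multipliers actually applied. That is, $U_{ji}=\theta_{ij}$ if $j<i$ and $|\theta_{ij}|>\tau$, and $U_{ji}=0$ otherwise. The following is an estimate of the type given in [4].

LEMMA 2.1. *We have $Z(I+U)=I+F$, where $F$ is strictly upper triangular. For $k<i$, $|F_{ki}|\le(i-k)\tau$ under the immediate rule, and $|F_{ki}|\le\tau$ under the delayed rule.*

*Proof.* The final $\boldsymbol z_i$ equals $\boldsymbol e_i-\sum_jU_{ji}\boldsymbol z_j$ minus the sum of everything dropped from it. Its $k$th entry is changed only by the updates with $k\le j<i$. Hence a nonzero value is dropped from this entry at most $i-k$ times under the immediate rule, and at most once under the delayed rule. ∎

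For underdetermined problems of full row rank, [7] applies RIF to $A^{\rm T}$ and takes $B=A^{\rm T}C$. Our bounds on condition numbers then apply to $\kappa(AB)$, with rows in place of columns.

## 3. Upper bounds.

### 3.1. A bound independent of the dimension.

The test in line 7 converts a bound on the squares of the multipliers into a bound on their sum. This gives the following.

THEOREM 3.1. *If $\eta:=(\kappa_0-1)/\sqrt\tau<1$, then under either rule*

$$\kappa(BA)\le\frac{\kappa_0^2}{(1-\eta^2)^2}.$$

*Proof.* Let $E=\sigma_n^{-2}\{M-\frac12(\sigma_1^2+\sigma_n^2)I\}$, so that $\|E\|=\eta\sqrt\tau/2$. For $i>j$, the $i$th entry of $\boldsymbol z_j$ is zero. Since $d_j\ge\sigma_n^2\|\boldsymbol z_j\|^2$, we have

$$|\theta_{ij}|\le|(E\boldsymbol z_j)_i|/\|\boldsymbol z_j\|^2,\qquad\text{where }\|\boldsymbol z_j\|\ge1 .$$

Let $Z_k$ and $U_k$ be the leading $k\times k$ blocks of $Z$ and $U$. From $|U_{ji}|\le\theta_{ij}^2/\tau$, we obtain

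$$\sum_i|U_{ji}|\le\frac{\eta^2}4,\qquad\sum_j|U_{ji}|\le\frac{\eta^2}4\|Z_{i-1}\|^2. \tag{3.1}$$

Let $s=\sqrt{1-\eta^2}$ and $\zeta=2/(1+s)$. Then $\zeta=(1-\eta^2\zeta/4)^{-1}$. We show by induction that $\|Z_k-I\|\le\zeta-1$.

This is clear for $k=1$. Suppose that it holds for all smaller indices. The 2-norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum. Hence (3.1) gives $\|\,|U_k|\,\|\le\eta^2\zeta/4$. Dropping does not increase the modulus of any entry, so $|\boldsymbol z_i|\le\boldsymbol e_i+\sum_j|U_{ji}||\boldsymbol z_j|$. Therefore $|Z_k-I|\le\sum_{p\ge1}|U_k|^p$, and

$$\|Z_k-I\|\le(1-\eta^2\zeta/4)^{-1}-1=\zeta-1 .$$

Thus, the singular values of $Z$ lie in $[2-\zeta,\zeta]=[s\zeta,\zeta]$. Also, $\sigma_n^2\le d_j\le\sigma_1^2\zeta^2$ and $\zeta\le1/s$. Hence,

$$\kappa(BA)\le\kappa_0\,\kappa(Z^{\rm T}Z)\,\kappa(D)\le\kappa_0^2/s^4.\qquad∎$$

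### 3.2. A bound for general A.

THEOREM 3.2. *For every $A$ with $n$ linearly independent unit columns,*

$$\kappa(BA)\le\begin{cases}4n^3\kappa_0^2\,e^{2n\sqrt\tau}&\text{under the immediate rule},\\ 4n^3\kappa_0^2\,e^{2n\tau}&\text{under the delayed rule}.\end{cases}$$

*Proof.* Each update satisfies $\|\theta_{ij}\boldsymbol z_j\|\le\|\boldsymbol z_j\|/\|A\boldsymbol z_j\|\le1/\sigma_n$. Hence $\|\boldsymbol z_i\|\le n/\sigma_n$ and $\sqrt{d_i}\le n\sqrt{\kappa_0}$.

Let $R=D^{1/2}(I+U)$. Its nonzero off-diagonal entries are inner products of unit vectors, so $\|R\|\le2n\sqrt{\kappa_0}$. By Lemma 2.1, $Q=A(I+F)R^{-1}$. Using (2.1) and $\sigma_n^2\ge1/\kappa_0$, we obtain

$$\kappa(BA)\le4n^3\kappa_0^2\,\|(I+F)^{-1}\|^2 .$$

Let $\Phi$ be the strictly upper triangular Toeplitz matrix of the bounds in Lemma 2.1. Then $|(I+F)^{-1}|\le(I-\Phi)^{-1}$. The matrix on the right is nonnegative, triangular, and Toeplitz. Its 2-norm is therefore at most its last column sum $u_n$, where

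$$u_i=1+\sum_{k<i}\Phi_{ki}u_k .$$

Under the delayed rule, $u_n=(1+\tau)^{n-1}\le e^{n\tau}$. Under the immediate rule, $u_{i+1}-2u_i+u_{i-1}=\tau u_i$ with $u_0=u_1=1$. Define $\varphi>0$ by $2\cosh\varphi=2+\tau$. Then $\varphi\le\sqrt\tau$, and

$$u_n=\frac{\cosh((n-\frac12)\varphi)}{\cosh(\varphi/2)}\le e^{n\sqrt\tau}.\qquad∎$$

## 4. Lower bounds.

We now show that the threshold in Theorem 3.1 and both exponents in Theorem 3.2 have the correct order. We use the familiar fact that a Hadamard matrix has a much smaller norm than its positive part.

Let $J_h$ be the $h\times h$ matrix of ones, and let $\boldsymbol 1$ be a vector of ones. Let $X^+$ denote $X$ with its negative entries replaced by zero. For $h=4^p$ with $p\ge1$, let $H$ be the $p$th Kronecker power of $J_4-2I_4$. Then $H$ is symmetric with entries $\pm1$, $H^2=hI$, and $H\boldsymbol 1=\sqrt h\,\boldsymbol 1$. Define

$$G=h^{-1/2}J_h-H .$$

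Its entries are $1+h^{-1/2}$ and $-(1-h^{-1/2})$, so that $G^+=\frac12(1+h^{-1/2})(J_h-H)$. Multiplication gives

$$G\boldsymbol 1=\boldsymbol 0,\quad G^2=hI-J_h,\quad G^+\boldsymbol 1=\tfrac{h-1}2\boldsymbol 1,\quad GG^+=\tfrac12(1+h^{-1/2})G^2. \tag{4.1}$$

Let $q=4^{p'}$ with $0\le p'\le p$, let $N\ge1$ be an integer, and let $\xi>0$. We divide the column indices into $L$ consecutive *layers* of size $\nu=hqN$, and partition $M$, $Z$, and $D$ accordingly. Layers $t-1$ and $t$ will be coupled by the symmetric matrix

$$T_t=\begin{cases}\xi\,G\otimes I_q\otimes J_N&(t\text{ even}),\\ \xi\,I_q\otimes G\otimes J_N&(t\text{ odd}).\end{cases}$$

From (4.1),

$$\|T_t\|=\rho:=\xi N\sqrt h,\qquad T_t\boldsymbol 1=\boldsymbol 0,\qquad T_t^+\boldsymbol 1=\omega_0\boldsymbol 1,\quad\omega_0:=\tfrac12\xi N(h-1). \tag{4.2}$$

Identify each layer with $\mathbf Z_4^{p+p'}\times\mathbf Z_N$, and note the following two properties.

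(P1) The $(i,j)$ entries of $T_t$ and $T_t^+$ depend only on $i-j$. Sums, products, and transposes of such matrices have the same property. In particular, they have constant diagonals.

(P2) Given $k$ and $i$, exactly $Nh/q$ indices $j$ satisfy $(T_{t-1})_{kj}(T_t)_{ji}\ne0$. This is because one factor fixes the first $p'$ base-4 digits of $j$, and the other fixes the last $p'$. If $q=h$, these $N$ products are equal.

### 4.1. Loss caused by omitted updates.

In the first family, line 7 applies the positive entries of $T_t$ and omits the negative ones.

LEMMA 4.1. *Let $N=1$, $\xi=\tau$, and $\rho<1/2$. For the delayed rule, assume also that $q\ge3\tau h$. Then there is a symmetric block tridiagonal $M$, with $M_{tt}=I$ and $\|M-I\|\le2\rho$, for which Method 2.1 gives*

$$Z_{tt}=I,\qquad Z_{t-1,t}=-T_t^+,\qquad D_{tt}=\delta_tI,\quad0.8\le\delta_t\le1 .$$

*All other blocks of $Z$ are zero, and $M_{t-1,t}=\delta_{t-1}T_t$.*

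*Proof.* Let $\psi=\frac12\tau^2(h-1)(1+h^{-1/2})<3/16$. This is the diagonal entry of both $T_tT_t^+$ and $(T_t^+)^2$. Define

$$\delta_1=1,\qquad\delta_t=1-(2\delta_{t-1}-1)\psi .$$

By induction, $1-\psi\le\delta_t\le1$. Define $M$ by the stated blocks. Then $\|M-I\|\le2\rho<1$, so $M$ is positive definite. Note also that $\tau<1/4$.

First, suppose that $j$ is in layer $t$, and that $\boldsymbol z_j$ and $d_j$ are as stated. We compute $\theta_{ij}=(M\boldsymbol z_j)_i/\delta_t$ for $i>j$.

- If $i$ is beyond layer $t+1$, then $\theta_{ij}=0$.
- If $i$ is in layer $t+1$, then $\theta_{ij}=(T_{t+1})_{ji}$. Its modulus exceeds $\tau$ exactly when it is positive.
- If $i$ is in layer $t\ge2$, then $\theta_{ij}=-\delta_{t-1}(T_tT_t^+)_{ij}/\delta_t$. By (4.1), $|\theta_{ij}|\le\frac34\tau^2/0.8<\tau$. Within layer 1, $\theta_{ij}=0$.

Next, we use induction on the column index $i$. Columns in layer 1 receive no updates. Let $i$ be in layer $t\ge2$, and let all earlier columns be as stated. Then $\boldsymbol z_i$ is updated only by columns $j$ of layer $t-1$, with multipliers $(T_t^+)_{ji}$.

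Each update creates one entry $-(T_t^+)_{ji}$ in layer $t-1$, which is neither changed nor dropped afterwards. It also adds at most $\frac94\tau^2<\tau$ to entries of layer $t-2$. The immediate rule removes these contributions at once. Under the delayed rule, (P2) shows that they sum to at most $\frac94\tau^2h/q<\tau$ in each entry, so they are removed in line 3. Thus $\boldsymbol z_i$ is as stated, and

$$d_i=\boldsymbol z_i^{\rm T}M\boldsymbol z_i=1-2\delta_{t-1}\psi+\psi=\delta_t.\qquad∎$$

### 4.2. Loss caused by repeated dropping.

In the second family, no nonzero multiplier is omitted. Instead, each fill-in entry two layers back arrives in $N$ equal parts, and the immediate rule tests the first part before the next one arrives.

LEMMA 4.2. *Let $q=h$, $\xi=\sqrt\tau$, and $\rho\le1/30$. Then there is a symmetric block tridiagonal $M$, with unit diagonal and $\|M-I\|\le2.25\rho$, for which the immediate rule gives*

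$$Z_{tt}=I,\quad Z_{t-1,t}=-T_t,\quad Z_{t-2,t}=T_{t-1}^+T_t^+,\quad D_{tt}=\delta_tI,\quad0.9\le\delta_t\le1.1 .$$

*All other blocks of $Z$ are zero. With $\psi\in[0,\rho^2]$ denoting the diagonal entry of $T_t^2$, the blocks of $M$ are*

$$M_{11}=I,\qquad M_{t-1,t}=\delta_{t-1}T_t,\qquad M_{tt}=I+\delta_{t-1}(T_t^2-\psi I)\quad(t\ge2). \tag{4.3}$$

*Proof.* Let $Z$ be the stated matrix. We first construct $M$, and then verify that the method produces this $Z$.

Set $\delta_1=1$. Given $\delta_1,\dots,\delta_{t-1}$, formula (4.3) defines $M$ on the first $t$ layers. This determines $(Z^{\rm T}MZ)_{tt}$, which has a constant diagonal by (P1). Let $\delta_t$ be that constant.

Suppose that $0.9\le\delta_1,\dots,\delta_{t-1}\le1.1$. Then the part of $M-I$ on the first $t$ layers has norm at most

$$1.1(2\rho+\rho^2)\le2.25\rho\le0.075 .$$

The columns of $T_{t-1}^+T_t^+=\tau N\,G^+\otimes G^+\otimes J_N$ have norm at most $\tau N^{3/2}h\le\rho^2$. Hence $1\le\|\boldsymbol z_j\|^2\le1+\rho^2+\rho^4$, which gives $0.9\le\delta_t\le1.1$. By induction, the bounds on $\delta_t$ and $\|M-I\|$ hold throughout.

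Now suppose that $j$ is in layer $t$ and that $\boldsymbol z_j$ is as stated, so that $d_j=\delta_t$. For $i>j$ in the same layer, (4.3) gives $(M\boldsymbol z_j)_i=0$. For $i$ in layer $t+1$, we have $\theta_{ij}=(T_{t+1})_{ji}$. For later $i$, we have $\theta_{ij}=0$. The nonzero multipliers have modulus at least $\sqrt\tau/2>\tau$, so all of them are applied.

We again use induction on the column index $i$. Columns in layer 1 receive no updates. For $i$ in layer $t\ge2$, the updates come from layer $t-1$ and act on at most three layers.

- In layer $t-1$, they create the entries $-(T_t)_{ji}$, which are retained.
- An entry $k$ of layer $t-2$ receives, by (P2), $N$ equal contributions $(T_{t-1})_{kj}(T_t)_{ji}$. Their common value is
$$\tau(1+h^{-1/2})^2,\qquad-\tau(1-h^{-1}),\qquad\text{or}\qquad\tau(1-h^{-1/2})^2 .$$
The first value occurs when both factors are positive. It exceeds $\tau$, so all $N$ contributions accumulate. The other two values have modulus less than $\tau$, so the entry is reset to zero each time. The final value is therefore $(T_{t-1}^+T_t^+)_{ki}$.
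- In layer $t-3$, each contribution has modulus at most $(3/2)^3N\tau^{3/2}$. This is less than $\tau$, because $N\sqrt\tau=\rho/\sqrt h\le1/60$. Hence each one is dropped.

Thus $\boldsymbol z_i$ is as stated. ∎

### 4.3. Reduction to a bidiagonal matrix.

In both families, $M$ is positive definite with unit diagonal. We may enlarge it to $M\oplus I$ of any order $n\ge L\nu$, since the added columns give only zero multipliers. Let $A\in\mathbf R^{m\times n}$ be any matrix with this Gram matrix. One choice is the Cholesky factor, with zero rows appended, which has at most $2\nu$ nonzeros per column.

In the first family, let $L=\ell$, and let $\mathcal S$ be spanned by the indicator vectors of the layers. In the second, let $L=2\ell-1$, and let $\mathcal S$ be spanned by the indicator vectors of the odd layers. The normalized indicators form an orthonormal basis of $\mathcal S$, which we denote by $\bar{\boldsymbol e}_1,\dots,\bar{\boldsymbol e}_\ell$.

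LEMMA 4.3. *The space $\mathcal S$ is invariant under $M$, $D$, $Z$, and $Z^{\rm T}$. In the above basis, the restrictions $\bar M$ and $\bar D$ are diagonal, with entries in $[0.99,1]$ and $[0.8,1.1]$, respectively. The restriction $\bar Z$ is unit upper bidiagonal with superdiagonal entries $-\omega$, where $\omega=\omega_0$ in the first family and $\omega=-\omega_0^2$ in the second. Moreover,*

$$\kappa(BA)\ge0.8\,\omega^{2(\ell-1)}. \tag{4.4}$$

*Proof.* The statements about the restrictions follow by applying the blocks in Lemmas 4.1 and 4.2 to $\boldsymbol 1$ and using (4.2).

The eigenvalues of $BA$ on $\mathcal S$ are the squared singular values of $X=\bar M^{1/2}\bar Z\bar D^{-1/2}$. The vector $\boldsymbol w=(1,\omega,\dots,\omega^{\ell-1})^{\rm T}$ satisfies

$$\bar Z^{\rm T}\boldsymbol w=\bar{\boldsymbol e}_1. \tag{4.5}$$

Hence $\sigma_{\min}(X)^2\le\omega^{-2(\ell-1)}/0.8$. Together with (2.1), this gives (4.4). ∎

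It remains to choose the parameters.

THEOREM 4.4. *There is an absolute constant $c>0$ such that the following hold for all $m\ge n$.*

(i) *Let $\tau\le0.01$ and $\ell=\lfloor cn\tau\rfloor\ge1$. There is an $A\in\mathbf R^{m\times n}$ with unit columns such that*

$$\kappa_0\le\frac{1+9\sqrt\tau}{1-9\sqrt\tau},$$

*and $\kappa(BA)\ge4^\ell/5$ under both rules.*

(ii) *Let $0<\varepsilon\le1$, $\tau\le c\varepsilon^4$, and $\ell=\lfloor c\varepsilon^2n\sqrt\tau\rfloor\ge1$. There is an $A\in\mathbf R^{m\times n}$ with unit columns such that $\kappa_0\le1+\varepsilon$, and $\kappa(BA)\ge4^\ell/5$ under the immediate rule.*

*In both cases, $A$ is one of the matrices of Lemma 4.3, with $2\le|\omega|\le9$.*

*Proof.* (i) Let $h$ be the least power of 4 with $\tau(h-1)\ge4$, and let $q=64$. Then $h>400$ and $\tau h<16+4\tau\le16.04$. Hence,

$$3\tau h\le q\le h,\qquad2\le\omega_0\le9,\qquad2\rho=2\tau\sqrt h<9\sqrt\tau<1 .$$

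Lemma 4.1 applies and gives the bound on $\kappa_0$. Since $\nu=64h<1100/\tau$, we have $\ell\nu\le n$ if $c\le1/1100$.

(ii) Let $h$ be the least power of 4 with $\sqrt h\ge240/\varepsilon$, so that $h<(480/\varepsilon)^2$. If $c$ is small enough, then $\sqrt\tau(h-1)\le3$. Let

$$N=\left\lceil\frac3{\sqrt\tau(h-1)}\right\rceil .$$

Then $3\le N\sqrt\tau(h-1)\le6$. Hence $2\le\omega_0^2\le9$ and $\rho\le8/\sqrt h\le\varepsilon/30$. Lemma 4.2 applies and gives

$$\kappa_0\le\frac{1+2.25\rho}{1-2.25\rho}\le1+5\rho\le1+\varepsilon .$$

Since $\nu=h^2N\le8h/\sqrt\tau$, we have $(2\ell-1)\nu\le n$ if $c$ is small enough.

In both cases, (4.4) gives $\kappa(BA)\ge0.8\cdot4^{\ell-1}=4^\ell/5$. ∎

The effect already occurs at moderate sizes. Under the immediate rule, take $\tau=0.02$, $h=256$, $q=1$, and $L=12$ in Lemma 4.1. Then $n=3072$, $\rho=0.32$, and $\omega=2.55$. Diagonal scaling gives $\kappa_0<4.6$, whereas (4.4) gives $\kappa(BA)>7\times10^8$ for RIF.

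Note also that the off-diagonal entries of $M$ in the first family have modulus at most $\frac32\tau$. The tolerance $\frac32\tau$ therefore gives $Z=I$ and $\kappa(BA)=\kappa_0$. The exponential loss appears when this tolerance is reduced by one third.

### 4.4. Summary on conditions for τ.

Let $\kappa_*(n,\tau,K)$ be the supremum of $\kappa(BA)$ over all $A$ with $n$ unit columns and $\kappa_0\le K$. Theorems 3.1, 3.2, and 4.4 give the following.

COROLLARY 4.5. (i) *Let $\tau\le0.01$. Under either rule, $\kappa_*(n,\tau,K)$ is bounded in $n$ if $K<1+\sqrt\tau$. It grows exponentially in $n$ if $K\ge(1+9\sqrt\tau)/(1-9\sqrt\tau)$.*

(ii) *For each $K>1$, there are $c_K,\tau_K>0$ such that, for all $\tau\le\tau_K$ and all $n$,*

$$\tfrac1{20}e^{c_Kn\sqrt\tau}\le\kappa_*(n,\tau,K)\le4n^3K^2e^{2n\sqrt\tau}\qquad\text{(immediate rule)},$$

$$\tfrac1{20}e^{c_Kn\tau}\le\kappa_*(n,\tau,K)\le4n^3K^2e^{2n\tau}\qquad\text{(delayed rule)}.$$

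Hence, for fixed $K>1$ and tolerances $\tau_n\to0$, the immediate rule has a worst case polynomial in $n$ if and only if $\tau_n=O((\log n/n)^2)$. For the delayed rule, the corresponding condition is $\tau_n=O(\log n/n)$.

## 5. Convergence analysis.

A large condition number need not imply slow convergence, so we examine the iterates directly. Let $\boldsymbol x_0=\boldsymbol 0$, and let $\boldsymbol x_*$ solve (1.1). The $k$th iterates of AB-GMRES, BA-GMRES, and preconditioned CGLS all lie in $\mathcal K_k(BA,B\boldsymbol b)$ [7, section 4.1].

The lower bound below uses the standard argument that a Krylov space advances one position per step along a chain (cf. [10]). The upper bound uses the classical fact that $\bar Z$ has an isolated, exponentially small singular value (cf. [11]).

THEOREM 5.1. *Let $A$, $\ell$, and the dropping rule be as in either part of Theorem 4.4. Let $\boldsymbol b$ be any vector with $A^{\rm T}\boldsymbol b=\bar{\boldsymbol e}_\ell$, and let $1\le k<\ell$. Then every $\boldsymbol x\in\mathcal K_k(BA,B\boldsymbol b)$ satisfies*

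$$\|\boldsymbol x-\boldsymbol x_*\|\ge0.85\|\boldsymbol x_*\|,\qquad\|A^{\rm T}(\boldsymbol b-A\boldsymbol x)\|\ge0.85\|A^{\rm T}\boldsymbol b\|. \tag{5.1}$$

*On the other hand, the residual $\boldsymbol r_k$ of BA-GMRES without restarts satisfies*

$$\|B\boldsymbol r_k\|\le300\,(3/5)^k\,\|B\boldsymbol b\|. \tag{5.2}$$

*Proof.* The Krylov space and $\boldsymbol x_*$ lie in $\mathcal S$. Let $\mathcal E_k$ be the span of the last $k$ basis vectors of $\mathcal S$. The matrices $\bar M$, $\bar D^{-1}$, and $\bar Z^{\rm T}$ preserve $\mathcal E_k$, while $\bar Z\mathcal E_k\subseteq\mathcal E_{k+1}$. Since $B\boldsymbol b=\bar Z\bar D^{-1}\bar Z^{\rm T}\bar{\boldsymbol e}_\ell$, induction gives

$$\mathcal K_k(BA,B\boldsymbol b)\subseteq\bar Z\mathcal E_k .$$

For $k<\ell$, (4.5) therefore gives $\boldsymbol w^{\rm T}\boldsymbol x=0$. Since $\boldsymbol x_*=\bar{\boldsymbol e}_\ell/\bar M_{\ell\ell}$, we have

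$$\|\boldsymbol x-\boldsymbol x_*\|\ge\frac{|\boldsymbol w^{\rm T}\boldsymbol x_*|}{\|\boldsymbol w\|}\ge\sqrt{1-\omega^{-2}}\,\|\boldsymbol x_*\|\ge\frac{\sqrt3}2\|\boldsymbol x_*\|.$$

Also, $A^{\rm T}(\boldsymbol b-A\boldsymbol x)=\bar M(\boldsymbol x_*-\boldsymbol x)$ and $\|\boldsymbol x_*\|\ge1=\|A^{\rm T}\boldsymbol b\|$. As $0.99\sqrt3/2>0.85$, this proves (5.1).

Next, deleting the first column of $\bar Z$ leaves a matrix $V_1-\omega V_2$, where $V_1$ and $V_2$ have orthonormal columns. By interlacing and $\|\bar Z\|\le|\omega|+1$, all singular values of $\bar Z$ except the smallest lie in $[|\omega|-1,|\omega|+1]$. Hence all eigenvalues of $XX^{\rm T}$ except the smallest lie in

$$[\alpha,\beta]=\left[0.9(|\omega|-1)^2,\ 1.25(|\omega|+1)^2\right].$$

Here $\beta/\alpha<16$ and $\beta\le125$. The smallest eigenvalue is at most $5\cdot4^{-\ell}$, by the proof of Lemma 4.3.

Let $\pi$ be the Chebyshev polynomial of degree $k$ for $[\alpha,\beta]$, scaled so that $\pi(0)=1$. Then $|\pi|\le2(3/5)^k$ on $[\alpha,\beta]$, and $|\pi|\le1$ on $[0,\beta]$. BA-GMRES minimizes $\|B\boldsymbol r_k\|$, so

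$$\|B\boldsymbol r_k\|\le\|\pi(BA)B\boldsymbol b\|=\|\bar M^{-1/2}\pi(XX^{\rm T})XX^{\rm T}\bar M^{-1/2}\bar{\boldsymbol e}_\ell\|\le\frac{\max\{250(3/5)^k,\,5\cdot4^{-\ell}\}}{0.99}.$$

For $k<\ell$, the first term in the maximum is the larger. Finally, $\|B\boldsymbol b\|\ge\bar{\boldsymbol e}_\ell^{\rm T}B\boldsymbol b=1/\bar D_{\ell\ell}\ge1/1.1$. This gives (5.2). ∎

For the same problem, all three methods with $B=A^{\rm T}$ terminate in one step, because $A^{\rm T}\boldsymbol b$ is an eigenvector of $M$.

Note that $\|B\boldsymbol r_k\|$ is the quantity that BA-GMRES provides at no extra cost, and it is suggested as a practical stopping criterion in [7, section 6.1]. For any fixed relative tolerance and large enough $n$, Theorem 5.1 shows that this criterion can accept an iterate with relative error at least 0.85, even though $A$ has nearly orthonormal columns. The criterion based on $\|A^{\rm T}\boldsymbol r_k\|$, which is the one used in the overdetermined experiments of [7], detects the failure.

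## 6. A safeguarded choice of B.

By (2.1), exponential loss can occur only at the lower end of the spectrum. It can therefore be removed by the usual device of adding two preconditioners, here RIF and diagonal scaling. This costs one additional vector update per iteration.

THEOREM 6.1. *Let $0<\mu\le\sigma_1^{-2}$ and $B_\mu=(C+\mu I)A^{\rm T}$. Under either rule,*

$$\kappa(B_\mu A)\le\min\left\{2\kappa(BA),\ \frac{n+1}{\mu\sigma_n^2}\right\}.$$

*Proof.* The matrix $B_\mu A$ is similar to $M^{1/2}CM^{1/2}+\mu M$. Its smallest eigenvalue is at least $\max\{\lambda_{\min}(BA),\mu\sigma_n^2\}$. Its largest eigenvalue is at most $\lambda_{\max}(BA)+1$, which by (2.1) is at most $\min\{2\lambda_{\max}(BA),n+1\}$. ∎

For $\mu=\sigma_1^{-2}$, the second bound is $(n+1)\kappa_0$. The value $\mu=1/n$ is always admissible. Since $C+\mu I$ is symmetric positive definite, $B_\mu$ satisfies the range conditions of [7, section 3.3].

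## 7. Conclusions.

We analyzed the worst case of the RIF preconditioner of [7] for matrices of full column rank with unit columns, in exact arithmetic. For $\tau\le0.01$, a bound independent of the dimension holds up to $\kappa(A^{\rm T}A)=1+\Theta(\sqrt\tau)$ and no further. For a fixed bound $K>1$ on $\kappa(A^{\rm T}A)$ and small $\tau$, the worst-case condition number grows exponentially in $n$. The rate is of order $\sqrt\tau$ with immediate dropping, and of order $\tau$ with delayed dropping.

The analysis suggests three precautions: dropping once per column, confirming convergence with $\|A^{\rm T}\boldsymbol r\|$, and adding a multiple of the diagonal scaling to $C$.

These are worst-case results, and they do not say how often the loss occurs in applications. We have not determined the best constants. Nor have we treated pivoting, or the variant in which the multipliers are computed from $(A\boldsymbol z_i,A\boldsymbol z_j)$.

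## REFERENCES

[1] M. Benzi, J. K. Cullum, and M. Tůma, *Robust approximate inverse preconditioning for the conjugate gradient method*, SIAM J. Sci. Comput., 22 (2000), pp. 1318–1332.

[2] M. Benzi, C. D. Meyer, and M. Tůma, *A sparse approximate inverse preconditioner for the conjugate gradient method*, SIAM J. Sci. Comput., 17 (1996), pp. 1135–1149.

[3] M. Benzi and M. Tůma, *A robust preconditioner with low memory requirements for large sparse least squares problems*, SIAM J. Sci. Comput., 25 (2003), pp. 499–512.

[4] M. Bollhöfer and Y. Saad, *On the relations between ILUs and factored approximate inverses*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 219–237.

[5] H. C. Elman, *A stability analysis of incomplete LU factorizations*, Math. Comp., 47 (1986), pp. 191–217.

[6] D. Guillot and B. Rajaratnam, *Retaining positive definiteness in thresholded matrices*, Linear Algebra Appl., 436 (2012), pp. 4143–4160.

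[7] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[8] Z. Jia and Q. Zhang, *Robust dropping criteria for F-norm minimization based sparse approximate inverse preconditioning*, arXiv:1203.2325, 2012.

[9] J. Kopal, M. Rozložník, and M. Tůma, *Factorized approximate inverses with adaptive dropping*, SIAM J. Sci. Comput., 38 (2016), pp. A1807–A1820.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] L. Reichel and L. N. Trefethen, *Eigenvalues and pseudo-eigenvalues of Toeplitz matrices*, Linear Algebra Appl., 162–164 (1992), pp. 153–185.

[12] J. Scott and M. Tůma, *Preconditioning of linear least squares by robust incomplete factorization for implicitly held normal equations*, SIAM J. Sci. Comput., 38 (2016), pp. C603–C623.
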